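\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\X}{\mathsf{X}}
\let\phi=\varphi
\let\epsilon=\varepsilon
\numberwithin{equation}{section}

\title[Quadratic forms in monotone independent elements]{The distribution of quadratic forms in monotone independent elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Banna and Tseng (2023) found the moments of $\alpha ab+\beta ba$ for a monotone independent pair. We study sums of such terms over all pairs of a monotone independent family. For elements with symmetric laws, we prove an exact determinantal formula for the distribution of every Hermitian quadratic form without diagonal terms. For centered elements of variance one with uniformly bounded moments, we determine all limit laws of these forms when their variances are bounded and the influence of each element tends to zero. In particular, the normalized sum of all commutators converges to the arcsine law, and that of all anti-commutators to a law on $[-\frac12,\frac1{e-2}]$ with an atom of mass $\frac12$. No finite number of moments characterizes the arcsine law among the limits. As an application, we obtain limiting distributions, with respect to the partial trace, of quadratic forms in blocks of a sub-Gaussian Wigner matrix.
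\end{abstract}

\maketitle

\section{Introduction}

Each notion of independence in non-commutative probability has its own calculus for linear forms. For monotone independence, Muraki \cite{Mu00,Mu01} showed that addition corresponds to composition of reciprocal Cauchy transforms, and that the central limit is the arcsine law.

The next polynomials to consider are commutators and anti-commutators. Extending a method of Arizmendi and Celestino \cite{AC}, Banna and Tseng \cite{BT} computed the moments of
\[
p_{\alpha,\beta}(a,b)=\alpha ab+\beta ba
\]
for a monotone independent pair $(a,b)$. They observed that, when $a$ is symmetric and $b$ is centered, these are just the moments of a multiple of $a$. Thus a quadratic polynomial behaves like a linear one. We ask what remains of this when $p_{\alpha,\beta}$ is summed over all pairs of a monotone independent family $a_1,\dots,a_n$. More generally, for a Hermitian matrix $K$ with zero diagonal, what is the distribution of
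\begin{equation}\label{eq:Q}
Q(K)=\sum_{j,l}K_{jl}a_ja_l=\sum_{j<l}p_{K_{jl},\overline{K_{jl}}}(a_j,a_l),
\end{equation}
and which laws arise as $n\to\infty$?

Such questions have been studied for the other independences. Sevast'yanov \cite{Se} described the limits of quadratic forms in Gaussian variables. Ejsmont and Lehner \cite{EL} proved a limit theorem for quadratic forms in free variables, and found that the sum of all commutators leads to the law with $R$-transform $\tan z$. A Boolean tangent law was obtained by Ejsmont and H\k{e}\'cka \cite{EH}. In the Gaussian and free cases the answer depends only on the eigenvalues of $K$, because Gaussian and semicircular families are rotation invariant. Monotone independent families have no such symmetry, and even permuting the indices can change the limit. Individual polynomials can be treated by the expansions in \cite{BT} or, since monotone independent pairs are conditionally free, by the machinery of Celestino, Lehner and Szpojankowski \cite{CLS}. We know of no earlier limit theorem for \eqref{eq:Q}.

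Our starting point is an exact formula for elements with symmetric laws, Theorem \ref{thm:det}. Let $G_j$ be the Cauchy transform of the part of $Q(K)$ involving only $a_{j+1},\dots,a_n$, and let $K_{>j}$ be the corresponding corner of $K$. For symmetric Bernoulli elements the formula reads
\begin{equation}\label{eq:Ber}
\frac1{G_j(z)}=z\det\big(I-\diag(G_{j+1}(z),\dots,G_n(z))\,K_{>j}\big),\qquad 0\le j\le n.
\end{equation}
For these elements the observation of Banna and Tseng persists for commutators: $\sum_{j<l}i(a_ja_l-a_la_j)$ has exactly the law of $\sum_j\sqrt{n-j}\,a_j$ (Corollary \ref{cor:comm}).

Now suppose that the $a_j$ are centered, with variance one and uniformly bounded moments. Theorem \ref{thm:class} determines all limit laws of $Q(K_n)$ when the Hilbert--Schmidt norms of the $K_n$ are bounded and the norms of their rows tend uniformly to zero. The limits are described by a continuous version of \eqref{eq:Ber}. In Section \ref{sec:explicit} we solve this equation for $\frac1n\sum_{j<l}p_{\alpha,\beta}(a_j,a_l)$. The limiting moments $m_k$ are given by the rule
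\begin{equation}\label{eq:inv}
\sum_{k\ge0}m_k\frac{w^{k+1}}{k+1}\quad\text{is the compositional inverse of}\quad \Phi(\tau)=\int_0^\tau\Delta(s)\,ds,
\end{equation}
where $\Delta(\tau)=(\alpha e^{\beta\tau}-\beta e^{\alpha\tau})/(\alpha-\beta)$. For commutators $\Delta=\cos$, so \emph{the monotone counterpart of the tangent law is the arcsine law itself}. The same rule applies to matrices $K_n$ as above whose indices are put in random order, with $\Delta(\tau)=\lim\det(I-\tau K_n)$ when this limit exists locally uniformly (Theorem \ref{thm:random}).

For normalized quadratic forms in Gaussian or semicircular variables, the central limit theorem is equivalent both to convergence of the fourth moment and to $\|K_n\|\to0$; see \cite{NP,KNPS} and the earlier work of de Jong \cite{dJ}. In the monotone setting, $\|K_n\|\to0$ is neither necessary nor sufficient, and no finite number of moments is sufficient. The two conditions together do suffice (Theorem \ref{thm:clt}). Finally, Section \ref{sec:rm} applies the results to block random matrices of the type introduced by Lenczewski \cite{Le}.

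Our approach uses Muraki's tensor model, in which adding one element perturbs the form by an operator of rank two. We follow the whole matrix $[\phi(a_j(z-Q)^{-1}a_l)]$ through these perturbations. The main observation is that its inverse differs from $-K$ only on the diagonal.

\tableofcontents

\section{Preliminaries}

\subsection{Monotone Independence}\label{sub:mon}

Let $(\mathcal C,\phi)$ be a unital $C^*$-algebra with a state. A self-adjoint element $a$ has a compactly supported law, with Cauchy transform $G_a(z)=\phi((z-a)^{-1})$. We write $F_a=1/G_a$. Convergence in distribution means convergence of all moments.

\begin{defn}
Self-adjoint elements $a_1,a_2,\dots$ are \emph{monotone independent} if, for every $j$,
\[
\phi(b_0a_j^{p_1}b_1\cdots a_j^{p_r}b_r)=\phi(a_j^{p_1+\dots+p_r})\,\phi(b_0)\cdots\phi(b_r)
\]
whenever $p_1,\dots,p_r\ge1$ and $b_0,\dots,b_r$ lie in the unital algebra generated by $\{a_l:l>j\}$. They form a \emph{standard sequence} if in addition $\phi(a_j)=0$, $\phi(a_j^2)=1$ and $\sup_j\phi(a_j^{2m})<\infty$ for every $m$. An element is \emph{Bernoulli} if its law is $\frac12(\delta_{-1}+\delta_1)$.
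\end{defn}

Iterating the definition expresses $\phi(a_{i_1}\cdots a_{i_m})$ as a product of moments of the individual elements. There is one factor for each block of a partition of $\{1,\dots,m\}$. This partition depends only on the word $(i_1,\dots,i_m)$, and the word is constant on each block.

We use two facts from \cite{Mu00}; see also \cite{Ha}. First, $F_{a_1+\dots+a_n}=F_{a_1}\circ\dots\circ F_{a_n}$. Second, monotone independent elements with laws $\mu_1,\dots,\mu_n$ have the following \emph{tensor model}. Put $\mathcal H_n=\bC$ and $\mathcal H_{j-1}=L^2(\mu_j)\otimes\mathcal H_j$, and let $\Omega$ denote the constant function $1$ in each of these spaces. On $\mathcal H_{j-1}$, the element $a_j$ acts as $t\otimes\Omega\Omega^*$, where $t$ is multiplication by the variable, and $a_l$ acts as $1\otimes a_l$ for $l>j$. The state is $\phi(x)=\Omega^*x\Omega$.

The centered arcsine law of variance $v$ has $F(z)=\sqrt{z^2-2v}$ and fourth moment $\frac32v^2$.

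\subsection{Coefficient Matrices and Determinants}

A \emph{coefficient matrix} is a finite Hermitian matrix $K$ with zero diagonal. We write $\|K\|$ and $\|K\|_2$ for its operator and Hilbert--Schmidt norms. Let $r_j(K)$ be the Euclidean norm of its $j$-th row, so that $r_j(K)^2$ is the influence of $a_j$, and let $r(K)=\max_jr_j(K)$. For a standard sequence, $\phi(Q(K))=0$ and $\phi(Q(K)^2)=\frac12\|K\|_2^2$.

\begin{defn}
A sequence of coefficient matrices $K_n$, of arbitrary sizes $d_n$, is \emph{admissible} if $\sup_n\|K_n\|_2<\infty$ and $r(K_n)\to0$.
\end{defn}

For a Hilbert--Schmidt operator $A$ with $\|A\|_2<1$, the regularized determinant is
\[
{\det}_2(I-A)=\exp\Big(-\sum_{m\ge2}\frac1m\Tr A^m\Big).
\]
It equals $\det(I-A)$ when $A$ is a matrix of trace zero.

\section{Distribution of Quadratic Forms in Monotone Independent Elements}

In this section $a_1,\dots,a_n$ are monotone independent with symmetric laws $\mu_j\ne\delta_0$, and $K$ is an $n\times n$ coefficient matrix. For $0\le j\le n$, set
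\[
K_{>j}=[K_{il}]_{i,l>j},\qquad Q_j=\sum_{i,l>j}K_{il}a_ia_l,\qquad G_j=G_{Q_j},\qquad F_j=1/G_j.
\]
Thus $Q_0=Q(K)$ and $F_n(z)=z$. For $j\ge1$, let $k_j$ be the column $(K_{lj})_{l>j}$.

\begin{thm}\label{thm:det}
For $|z|$ large and $0\le j\le n$,
\begin{equation}\label{eq:det}
F_j(z)=z\det(I-D_jK_{>j}),\qquad D_j=\diag(\omega_{j+1},\dots,\omega_n),
\end{equation}
where $\omega_n,\omega_{n-1},\dots,\omega_1$ are given successively by
\[
\sigma_j=k_j^*(D_j^{-1}-K_{>j})^{-1}k_j,\qquad
\omega_j=G_j\,\frac{\int t^2(F_j-t^2\sigma_j)^{-1}\,d\mu_j(t)}{\int (F_j-t^2\sigma_j)^{-1}\,d\mu_j(t)},
\]
with $\sigma_n=0$. If the $a_j$ are Bernoulli, then $\omega_j=G_j$ and \eqref{eq:Ber} holds.
\end{thm}

For commutators with product weights, the recursion behind this formula can be solved.

\begin{cor}\label{cor:comm}
Let the $a_j$ be Bernoulli, let $x_j,y_j$ be real numbers, and put $\rho_j=|x_j|(\sum_{l>j}y_l^2)^{1/2}$. Then
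\[
\sum_{j<l}x_jy_l\,i(a_ja_l-a_la_j)\qquad\text{and}\qquad\sum_j\rho_ja_j
\]
have the same distribution.
\end{cor}

Both statements rest on the following description of a single step.

\begin{prop}\label{prop:step}
For $|z|$ large, put $M_j=[\phi(a_i(z-Q_j)^{-1}a_l)]_{i,l>j}$. For $j\ge1$, let
\[
s_j=k_j^*M_jk_j,\qquad h_j(t)=\frac1{F_j-t^2s_j},\qquad \widetilde G_j=\int t^2h_j(t)\,d\mu_j(t).
\]
Then $G_{j-1}=\int h_j\,d\mu_j$ and
\begin{equation}\label{eq:step}
M_{j-1}=\begin{bmatrix}0&0\\0&M_j\end{bmatrix}
+\widetilde G_j\begin{bmatrix}1\\M_jk_j\end{bmatrix}\begin{bmatrix}1&k_j^*M_j\end{bmatrix}.
\end{equation}
\end{prop}

\begin{proof}
We work in the tensor model. Let $R=(z-Q_j)^{-1}$ on $\mathcal H_j$, and let $X:\bC^{n-j}\to\mathcal H_j$ have columns $a_l\Omega$, $l>j$. Then $\Omega^*R\Omega=G_j$ and $X^*RX=M_j$. Since the laws are symmetric, mixed moments of odd length vanish. Hence $\Omega^*RX=0$ and $X^*R\Omega=0$.

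On $\mathcal H_{j-1}=L^2(\mu_j;\mathcal H_j)$, the element $Q_{j-1}$ acts in the fiber over $t$ as
\[
Q_j+t\,(\Omega k_j^*X^*+Xk_j\Omega^*).
\]
Let $R_t$ be the resolvent of this operator. The resolvent identity gives
\[
\Omega^*R_t=\Omega^*R+tG_j\,k_j^*X^*R_t,\qquad X^*R_t=X^*R+tM_jk_j\,\Omega^*R_t.
\]
Solving these two equations and writing $h=h_j(t)$, we get
\begin{align*}
\Omega^*R_t\Omega&=h,& \Omega^*R_tX&=th\,k_j^*M_j,\\
X^*R_t\Omega&=th\,M_jk_j,& X^*R_tX&=M_j+t^2h\,M_jk_jk_j^*M_j.
\end{align*}
In $\mathcal H_{j-1}$ the vector $a_j\Omega$ is the function $t\mapsto t\Omega$, while $a_l\Omega$ is constant in $t$ for $l>j$. Integration in $t$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We prove \eqref{eq:det} together with $M_j=(D_j^{-1}-K_{>j})^{-1}$ by downward induction. For $j=n$ the matrices are empty and $F_n=z$.

Suppose both identities hold for some $j\ge1$. Then $\sigma_j=s_j$, and so $\omega_j=G_j\widetilde G_j/G_{j-1}$. This is non-zero for large $|z|$, since $\widetilde G_j\sim\phi(a_j^2)/z$. Integrating $(F_j-t^2s_j)h_j(t)=1$ gives $F_jG_{j-1}-s_j\widetilde G_j=1$, that is,
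\[
\omega_j^{-1}-s_j=1/\widetilde G_j.
\]
The left side is the Schur complement of the lower block in
\[
D_{j-1}^{-1}-K_{>j-1}=\begin{bmatrix}\omega_j^{-1}&-k_j^*\\-k_j&M_j^{-1}\end{bmatrix}.
\]
By block inversion, the inverse of this matrix is the right side of \eqref{eq:step}, hence it is $M_{j-1}$. Taking determinants,
\[
\frac{\det(I-D_{j-1}K_{>j-1})}{\det(I-D_jK_{>j})}=\frac{\omega_j}{\widetilde G_j}=\frac{F_{j-1}}{F_j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:comm}]
Let $y_{>j}=(y_l)_{l>j}$ and $Y_j=y_{>j}^*M_jy_{>j}$. Here $k_j=-ix_jy_{>j}$ and $\widetilde G_j=G_{j-1}$. Proposition \ref{prop:step} gives
\[
F_{j-1}=F_j-x_j^2Y_j,\qquad Y_{j-1}=Y_j+G_{j-1}(y_j-ix_jY_j)(y_j+ix_jY_j).
\]
When the second identity is multiplied by $F_{j-1}$, the terms $x_j^2Y_j^2$ cancel, leaving $F_{j-1}Y_{j-1}=F_jY_j+y_j^2$. Hence $F_jY_j=\sum_{l>j}y_l^2$, and
\begin{equation}\label{eq:commrec}
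F_{j-1}=F_j-\rho_j^2/F_j=F_{\rho_ja_j}\circ F_j.
\end{equation}
Muraki's composition formula finishes the proof.
\end{proof}

\section{Limit Distributions of Quadratic Forms}

From now on $a_1,a_2,\dots$ is a standard sequence, not necessarily symmetric. A limit of coefficient matrices has to record the order of the indices, and also the part of the variance carried by small eigenvalues. These are the roles of $T$ and $\nu$ below.

\begin{defn}
A \emph{triple} $\X=(T,K,\nu)$ consists of an operator $0\le T\le I$ on a Hilbert space, a self-adjoint Hilbert--Schmidt operator $K$ on the same space, and a finite symmetric positive measure $\nu$ on $[0,1]^2$, such that the measure
\[
\kappa(A)=\|1_A(T)K\|_2^2+\nu(A\times[0,1])
\]
on $[0,1]$ has no atoms. For a bounded Borel function $g:[0,1]\to\bC$, put
\[
\Lambda_2(g)=\Tr\big[(g(T)K)^2\big]+\int g\otimes g\,d\nu,\qquad \Lambda_m(g)=\Tr\big[(g(T)K)^m\big]\quad(m\ge3).
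\]
An admissible sequence $(K_n)$ \emph{converges to} $\X$ if there are matrices $T_n=\diag(t_1,\dots,t_{d_n})$, with $0\le t_1\le\dots\le t_{d_n}\le1$ depending on $n$, such that
\[
\Tr\big[(g(T_n)K_n)^m\big]\longrightarrow\Lambda_m(g)\qquad\text{for all }m\ge2,\ g\in C[0,1].
\]
\end{defn}

For $\|g\|_\infty$ small, set $L(g)=\sum_{m\ge2}\Lambda_m(g)/m$, so that
\[
e^{-L(g)}={\det}_2(I-g(T)K)\,\exp\Big(-\frac12\int g\otimes g\,d\nu\Big).
\]

\begin{thm}\label{thm:class}
Let $a_1,a_2,\dots$ be a standard sequence.
\begin{enumerate}
\item[(i)] Let $\X$ be a triple, and let $c>0$ satisfy $c^2\ge\kappa([0,1])$. For $|z|>4c$, the equation
\begin{equation}\label{eq:fix}
g(s)=\frac1z\exp L(g1_{(s,1]}),\qquad 0\le s\le1,
\end{equation}
has exactly one continuous solution $g=g_z$ with $\|g\|_\infty\le1/(2c)$. The function $z\mapsto g_z(0)$ is the Cauchy transform of a compactly supported probability measure $\mu_\X$.
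\item[(ii)] If an admissible sequence $(K_n)$ converges to $\X$, then $Q(K_n)$ converges in distribution to $\mu_\X$.
\item[(iii)] Every admissible sequence has a subsequence that converges to a triple, and every triple is the limit of an admissible sequence.
\end{enumerate}
Consequently, the limit laws of $Q(K_n)$ along admissible sequences are exactly the measures $\mu_\X$.
\end{thm}

Different triples may give the same law, as we shall see for the arcsine law. The proof begins with a reduction to Bernoulli elements. This is a monotone version, in degree two, of the invariance principles in \cite{MOO,DN}, and it uses a standard Cauchy--Schwarz estimate (compare \cite[Lemma 3.3]{DN}).

\begin{prop}\label{prop:inv}
Let $K$ be a coefficient matrix.
\begin{enumerate}
\item[(i)] Let $\Gamma$ be a multigraph with $m$ edges, in which every vertex has degree at least $2$ and some vertex has degree at least $3$. Summing over all assignments $i$ of indices to its vertices,
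\[
\sum_i\prod_{uv\in E(\Gamma)}|K_{i(u)i(v)}|\le r(K)\|K\|_2^{m-1}.
\]
\item[(ii)] Replacing the standard sequence by Bernoulli elements changes $\phi(Q(K)^m)$ by at most $C_mr(K)\|K\|_2^{m-1}$, where $C_m$ does not depend on $K$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) If $\Gamma$ has a loop, the sum vanishes, so assume it has none. If $f_e\ge0$ are functions of finitely many discrete variables, and each variable occurs in at least two of them, then $\sum\prod_ef_e\le\prod_e\|f_e\|_2$. This follows by summing out one variable at a time with the Cauchy--Schwarz inequality. Apply it after fixing the index $j$ of a vertex of degree $d\ge3$. The sum is then at most
\[
\sum_jr_j(K)^d\|K\|_2^{m-d}\le r(K)\|K\|_2^{m-1}.
\]

(ii) Expand $Q(K)^m$ into words of length $2m$ and use the factorization from Subsection \ref{sub:mon}. A word in which some index occurs exactly once has expectation zero. A word in which every index occurs exactly twice involves only first and second moments, so it has the same expectation for both sequences. The remaining words have uniformly bounded expectations. Group them by their pattern of equal indices and apply (i).
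\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
\emph{Step 1: the equation.} Let $\|g\|_\infty,\|h\|_\infty\le1/(2c)$. We telescope and use $|\Tr(A_1\cdots A_m)|\le\prod_p\|A_p\|_2$, together with the Cauchy--Schwarz inequality for the term containing $\nu$. This gives
\[
|\Lambda_m(g)-\Lambda_m(h)|\le m\,2^{1-m}\|g-h\|_{L^2(\kappa)}.
\]
Therefore
\begin{equation}\label{eq:lip}
|L(g)-L(h)|\le\|g-h\|_{L^2(\kappa)}\le c\|g-h\|_\infty,\qquad |L(g)|\le\tfrac12.
\end{equation}
Since $\kappa$ has no atoms, the right side of \eqref{eq:fix} is continuous in $s$. Since $e^{1/2}<2$, for $|z|>4c$ it defines a map of the closed ball of radius $1/(2c)$ in $C[0,1]$ into itself, with Lipschitz constant at most $\frac12$. This proves existence and uniqueness. The last assertion of (i) will follow from Steps 2 and 4.

\smallskip
\emph{Step 2: convergence.} Suppose $(K_n)$ converges to $\X$. By Proposition \ref{prop:inv} we may take the $a_j$ to be Bernoulli. Enlarge $c$ so that $c\ge\sup_n\|K_n\|_2$; by uniqueness, this does not change $g_z$ for large $|z|$. For $x\in\bC^{d_n}$ with $\|x\|_\infty\le1/(2c)$, put
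\[
L_n(x)=\sum_{m\ge2}\frac1m\Tr\big[(\diag(x)K_n)^m\big].
\]
This function satisfies \eqref{eq:lip}, with the weights $r_j(K_n)^2$ in place of $\kappa$. As $K_n$ has zero diagonal, \eqref{eq:Ber} becomes
\begin{equation}\label{eq:disc}
G_j=\frac1z\exp L_n\big((G_l1_{l>j})_l\big),\qquad 0\le j\le d_n.
\end{equation}
By downward induction, each $G_j$ extends analytically to $|z|>4c$, is bounded there by $1/(2c)$, and satisfies \eqref{eq:disc}. In particular, the law of $Q(K_n)$ is supported in $[-4c,4c]$.

Fix $|z|>4c$, write $g=g_z$ and $t_0=0$, and set
\[
\epsilon_n=\max_{0\le j\le d_n}\Big|L_n\big((g(t_l)1_{l>j})_l\big)-L(g1_{(t_j,1]})\Big|.
\]
We claim that $\epsilon_n\to0$. It suffices to prove this along a subsequence on which the maximizing indices $j_n$ satisfy $t_{j_n}\to s$. The identity $\Lambda_2(f+1)-\Lambda_2(f)-\Lambda_2(1)=2\int f\,d\kappa$ and its analogue for $K_n$ show that
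\[
\kappa_n:=\sum_jr_j(K_n)^2\delta_{t_j}\longrightarrow\kappa\quad\text{weakly}.
\]
Let $J=[s-\delta,s+\delta]$, and let $0\le\chi\le1$ be continuous, equal to $0$ to the left of $J$ and to $1$ to its right. For large $n$, replacing both indicators by $\chi$ costs at most $(\kappa_n(J)^{1/2}+\kappa(J)^{1/2})/(2c)$, by \eqref{eq:lip}. Moreover, $L_n(((g\chi)(t_l))_l)\to L(g\chi)$ by dominated convergence of the series. Thus $\limsup\epsilon_n\le\kappa(J)^{1/2}/c$, which tends to zero with $\delta$.

Now let $e_n=\max_j|G_j-g(t_j)|$. Comparing \eqref{eq:fix} with \eqref{eq:disc} gives $e_n\le(ce_n+\epsilon_n)/(2c)$, so $e_n\le\epsilon_n/c$. Hence $G_{Q(K_n)}(z)\to g_z(0)$. Since the supports are uniformly bounded, the laws converge in moments to a compactly supported measure with this Cauchy transform.

\smallskip
\emph{Step 3: compactness.} Let $(K_n)$ be admissible, with $\|K_n\|_2\le c$. Choose $t_j=c^{-2}\sum_{l\le j}r_l(K_n)^2$. Then $\kappa_n(J)\le c^2|J|+r(K_n)^2$ for every interval $J$, so weak limits of $\kappa_n$ have no atoms.

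Write $K_n=\sum_p\lambda_{n,p}v_{n,p}v_{n,p}^*$ with orthonormal eigenvectors, ordered by decreasing $|\lambda_{n,p}|$. For $p>d_n$ put $\lambda_{n,p}=0$ and $v_{n,p}=0$. Pass to a subsequence along which $\lambda_{n,p}\to\lambda_p$ for all $p$, the numbers $v_{n,p}^*f(T_n)v_{n,q}$ converge for all $p,q$ and $f\in C[0,1]$, and
\[
\sum_{j,l}|(K_n)_{jl}|^2\delta_{(t_j,t_l)}\longrightarrow\eta\quad\text{weakly}.
\]
The formula $\lim_n\|\sum_pf_p(T_n)v_{n,p}\|$ defines a Hilbert seminorm on finitely supported sequences $(f_p)$ in $C[0,1]$. On the resulting Hilbert space, let $T$ be multiplication by $t$. Let $v_p$ be the class of the sequence with $1$ in position $p$ and $0$ elsewhere. The $v_p$ are orthogonal and have norm $0$ or $1$, so $K=\sum_p\lambda_pv_pv_p^*$ satisfies $\|K\|_2\le c$.

Let $K_n^{[P]}$ and $K^{[P]}$ be the sums over $p\le P$. By construction, traces of products of such truncations and continuous functions of $T_n$ converge to the corresponding traces for $K$ and $T$. Also, $\|K_n-K_n^{[P]}\|$ and $\|K-K^{[P]}\|$ are at most $c/\sqrt P$. For $m\ge3$, the bound $|\Tr(A_1\cdots A_m)|\le\|A_1\|\prod_{p\ge2}\|A_p\|_2$ therefore gives
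\[
\Tr\big[(g(T_n)K_n)^m\big]\longrightarrow\Tr\big[(g(T)K)^m\big].
\]

To treat $m=2$, take continuous $f,h\ge0$. The form $\langle A,B\rangle_n=\Tr(f(T_n)A^*h(T_n)B)$ is positive semidefinite, so
\[
\langle K_n,K_n\rangle_n\ge2\operatorname{Re}\langle K_n,K_n^{[P]}\rangle_n-\langle K_n^{[P]},K_n^{[P]}\rangle_n.
\]
For fixed $P$, the trace norm of $K_n^{[P]}$ is bounded. Truncating $K_n$ at a second level, we see that the right side converges to the same expression in $T$ and $K$. Letting $P\to\infty$,
\[
\int f\otimes h\,d\eta\ge\Tr(f(T)Kh(T)K)=\int f\otimes h\,d\eta_K.
\]
Here $\eta_K$ is the joint spectral measure, at the vector $K$, of left and right multiplication by $T$ on the Hilbert--Schmidt class. Every non-negative continuous function on the square is a uniform limit of sums of such products $f\otimes h$. Hence $\nu=\eta-\eta_K$ is a positive symmetric measure. The measure $\kappa$ of $(T,K,\nu)$ is the marginal of $\eta$, which is $\lim\kappa_n$ and has no atoms. So the subsequence converges to this triple.

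\smallskip
\emph{Step 4: every triple occurs.} Given $\X$, let $u_n(t)=\lceil nt\rceil/n$. Replace $T$ by $u_n(T)$, $K$ by its truncation $K^{[n]}$, and $\nu$ by its image $\sum_{p,q}\nu_{pq}\delta_{(p/n,q/n)}$ under $u_n\times u_n$. For continuous $g$, this changes each $\Lambda_m(g)$ by $o(1)$. The range of $K^{[n]}$ generates a finite-dimensional invariant subspace of $u_n(T)$. In a suitable orthonormal basis of this subspace, the two operators become a diagonal matrix $T'$ and a Hermitian matrix $K'$. Put $T''=\diag(p/n)_{0\le p\le n}$ and $K''=[\sqrt{\nu_{pq}}]$.

Let $\ell=2^n$, let $E$ be the $\ell\times\ell$ matrix of ones, and let $S=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]^{\otimes n}$. Define
\[
\widehat T=(T'\otimes I_\ell)\oplus(T''\otimes I_\ell),\qquad
\widehat K=(K'\otimes E/\ell)\oplus(K''\otimes S/\ell).
\]
We have $\Tr[(E/\ell)^m]=1$, $\Tr[(S/\ell)^2]=1$ and $|\Tr[(S/\ell)^m]|\le\ell^{1-m/2}$. Consequently $\Tr[(g(\widehat T)\widehat K)^m]\to\Lambda_m(g)$. Furthermore $\|\widehat K\|_2\le c$, and every row of $\widehat K$, as well as its diagonal, has Euclidean norm at most $c/\sqrt\ell$. Delete the diagonal, and order the indices so that the entries of $\widehat T$ are non-decreasing. This gives an admissible sequence converging to $\X$.
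\end{proof}

\section{Explicit Limit Distributions}\label{sec:explicit}

\noindent\textbf{Sums of commutators and anti-commutators.}
We return to the question that motivated this work.

\begin{thm}\label{thm:pairs}
Let $a_1,a_2,\dots$ be a standard sequence, let $\alpha,\beta\in\bC$, and put
\[
P_n=\frac1n\sum_{1\le j<l\le n}(\alpha a_ja_l+\beta a_la_j).
\]
The limits $m_k=\lim_n\phi(P_n^k)$ exist and satisfy \eqref{eq:inv} with
\[
\Delta(\tau)=\frac{\alpha e^{\beta\tau}-\beta e^{\alpha\tau}}{\alpha-\beta},
\]
read as $(1-\alpha\tau)e^{\alpha\tau}$ when $\alpha=\beta$. For $\alpha=\overline\beta=e^{i\theta}$ with $0\le\theta<\pi$, the limit law $\mu_\theta$ has the following properties.
\begin{enumerate}
\item[(i)] For commutators, $\mu_{\pi/2}$ is the arcsine law on $[-1,1]$.
\item[(ii)] For $0<\theta<\pi$, the law $\mu_\theta$ is absolutely continuous, with support
\[
\left[\frac{-1}{e^{(\theta-\pi)\cot\theta}+2\cos\theta},\ \frac1{e^{\theta\cot\theta}-2\cos\theta}\right].
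\]
\item[(iii)] For anti-commutators, $\mu_0$ has support $[-\frac12,\frac1{e-2}]$. It has an atom of mass $\frac12$ at $-\frac12$ and is otherwise absolutely continuous.
\end{enumerate}
In each case the density is real-analytic in the interior of the support, except possibly at $0$.
\end{thm}

We first solve \eqref{eq:fix} for a class of triples. Let $\mathcal{LP}$ be the normalized Laguerre--P\'olya class, consisting of the entire functions
\begin{equation}\label{eq:LP}
\Delta(\tau)=e^{-\gamma\tau^2/2}\prod_p(1-\lambda_p\tau)e^{\lambda_p\tau},\qquad \gamma\ge0,\quad\lambda_p\in\mathbb R,\quad\sum_p\lambda_p^2<\infty.
\end{equation}
Call a triple \emph{homogeneous} if $\Lambda_m(g)=\Lambda_m(1)(\int_0^1g)^m$ for all $m$ and $g$. In that case $e^{-L(g)}=\Delta(\int_0^1g)$, where the $\lambda_p$ in \eqref{eq:LP} are the eigenvalues of $K$ and $\gamma$ is the mass of $\nu$.

\begin{prop}\label{prop:hom}
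Every $\Delta\in\mathcal{LP}$ comes from a homogeneous triple $\X$. For any such triple, the moments of $\mu_\X$ satisfy \eqref{eq:inv}. We denote this law by $\mu_\Delta$.
\end{prop}

\begin{proof}
On $L^2[0,1]\otimes\ell^2$, take $T=t\otimes I$ and $K=\mathbf 1\mathbf 1^*\otimes\diag(\lambda_p)$, and let $\nu$ be $\gamma$ times Lebesgue measure. This triple is homogeneous and gives $\Delta$.

For any homogeneous triple, let $w=1/z$ be small and put $\tau(s)=\int_s^1g_z(u)\,du$. Equation \eqref{eq:fix} says that $g_z(s)=w/\Delta(\tau(s))$. Hence $\frac d{ds}\Phi(\tau(s))=-w$, and so $\Phi(\tau(0))=w$. Since $\tau(0)=O(w)$,
\[
\sum_{k\ge0}m_kw^k=\frac{g_z(0)}w=\frac1{\Delta(\Phi^{-1}(w))}=(\Phi^{-1})'(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
First let $\beta=\overline\alpha$, so that $P_n=Q(K_n)$ for an admissible sequence. Take $t_j=j/n$. By Riemann sums, $K_n$ converges to $(T,K,0)$, where $T$ is multiplication by $t$ on $L^2[0,1]$ and $K$ has kernel $k(s,t)=\alpha1_{s<t}+\beta1_{s>t}$. We have
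\[
\Lambda_m(g)=\int_{[0,1]^m}g(s_1)\cdots g(s_m)\,k(s_1,s_2)\cdots k(s_m,s_1)\,ds.
\]
On each of the $m!$ simplices obtained by ordering the variables, the product of kernels is constant and $g(s_1)\cdots g(s_m)$ has integral $(\int g)^m/m!$. So the triple is homogeneous. Its function $\Delta$ is the limit of
\[
\det(I-\tau K_n)=\frac{\alpha(1+\beta\tau/n)^n-\beta(1+\alpha\tau/n)^n}{\alpha-\beta}.
\]
This determinant is computed in \cite[(2.20)]{EL}, and the case $\alpha=\beta$ follows by continuity. Theorem \ref{thm:class} and Proposition \ref{prop:hom} give the moments.

For general $\alpha,\beta$, both $\phi(P_n^k)$ and its claimed limit are homogeneous polynomials of degree $k$ in $(\alpha,\beta)$. Convergence at $k+1$ non-proportional points $(\alpha,\overline\alpha)$ implies convergence everywhere.

For $\theta=\pi/2$ we have $\Phi=\sin$, so $\sum m_kw^k=(1-w^2)^{-1/2}$. This proves every claim in that case. Now let $\theta\ne\pi/2$ and write $\mu=\mu_\theta$. For $\theta>0$,
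\[
\Delta(\tau)=e^{\tau\cos\theta}\frac{\sin(\theta-\tau\sin\theta)}{\sin\theta},\qquad
\Phi(\tau)=e^{\tau\cos\theta}\frac{\sin(2\theta-\tau\sin\theta)}{\sin\theta}-2\cos\theta.
\]
The zeros of $\Delta$ are real and simple, and those adjacent to $0$ are $\tau_+=\theta/\sin\theta$ and $\tau_-=(\theta-\pi)/\sin\theta$. For $\theta=0$ we have $\Delta=(1-\tau)e^\tau$ and $\Phi=(2-\tau)e^\tau-2$, and we put $\tau_+=1$, $\tau_-=-\infty$.

Let $[x_-,x_+]$ be the convex hull of the support of $\mu$. Since $\mu$ has mean $0$ and variance $\frac12$, we have $x_-<0<x_+$. Let $H$ be the Cauchy transform of $UX$, where $X$ has law $\mu$ and $U$ is classically independent and uniform on $[0,1]$. The moments of $UX$ are $m_k/(k+1)$. By \eqref{eq:inv} and analytic continuation,
\begin{equation}\label{eq:H}
\Phi(H(z))=\frac1z,\qquad G_\mu(z)=-zH'(z)=\frac1{z\Delta(H(z))}\qquad\text{on }\bC\setminus[x_-,x_+].
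\end{equation}

\emph{The endpoints.} On $(x_+,\infty)$ the function $H$ decreases to $0$ and avoids the zeros of $\Delta$. Its limit at $x_+$ is therefore at most $\tau_+$. If it were smaller, a local inverse of $\Phi$ would continue $H$, and hence $G_\mu$, across $x_+$ with real values on the real axis. This is impossible at a point of the support. Thus $1/x_+=\Phi(\tau_+)$, and likewise $1/x_-=\Phi(\tau_-)$. These are the stated endpoints. By \eqref{eq:H},
\[
\mu(\{x_\pm\})=\lim_{\tau\to\tau_\pm}\frac{1-x_\pm\Phi(\tau)}{\Delta(\tau)}.
\]
This is $0$ when $\tau_\pm$ is finite, because the numerator has a double zero. For $\theta=0$ and $\tau\to-\infty$, the quotient is $(2-\tau)/(2-2\tau)$, which tends to $\frac12$.

\emph{The interior.} Let $x\in(x_-,x_+)\setminus\{0\}$. Away from $0$, the variable $UX$ has density
\[
f(u)=\int_{\{y:\,y/u\ge1\}}\frac{d\mu(y)}{|y|},
\]
which lies between two positive constants near $x$. So for $z$ near $x$ in the upper half-plane, $H(z)$ lies in a strip $\delta\le-\operatorname{Im}\tau\le1/\delta$. The function $\Phi$ tends to $\infty$ at one end of this strip and to $-2\cos\theta$ at the other. Now $-2\cos\theta$ belongs to $[1/x_-,1/x_+]$, and $1/x$ does not. Hence $H(z)$ has a finite cluster value $\tau_0$ as $z\to x$. Since $\tau_0$ is not real, $\Delta(\tau_0)\ne0$. The local inverse of $\Phi$ at $\tau_0$ then continues $H$ and $G_\mu$ analytically from the upper half-plane across $x$. Thus $\mu$ has a real-analytic density near $x$.

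\emph{The origin.} Suppose $\mu(\{0\})=q>0$. As $y\downarrow0$, we have $H(iy)=-iq(1+o(1))/y$, and $\Delta(H(iy))\to1/q$ by \eqref{eq:H}. For $\theta>0$, this contradicts
\[
|\Delta(\tau)|\ge e^{-|\operatorname{Re}\tau|}\sinh(|\operatorname{Im}\tau|\sin\theta).
\]
For $\theta=0$, it contradicts $\Delta(\tau)=(\Phi(\tau)+2)(1-\tau)/(2-\tau)$, since $\Phi(H(iy))\to\infty$.

\emph{The support.} By analyticity, it remains to see that the density does not vanish identically on $(x_-,0)$ or on $(0,x_+)$. This is clear when the corresponding endpoint is not an atom. If $\theta=0$ and the density vanished on $(-\frac12,0)$, then $f=1$ and $\operatorname{Im}H=-\pi$ there. But $\operatorname{Im}\Phi(u-i\pi)=-\pi e^u\ne0$ for real $u$, contradicting \eqref{eq:H}.
\end{proof}

\medskip
\noindent\textbf{Elements in random order.}
After a random permutation of the indices, the limit depends only on the spectrum.

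\begin{thm}\label{thm:random}
Let $a_1,a_2,\dots$ be a standard sequence. Let $(K_n)$ be admissible, and suppose that $\det(I-\tau K_n)$ converges locally uniformly to $\Delta\in\mathcal{LP}$. Let $\Pi_n$ be a uniformly random permutation matrix. Then every moment of $Q(\Pi_nK_n\Pi_n^*)$ converges in probability to the corresponding moment of $\mu_\Delta$.
\end{thm}

\begin{proof}
Attach independent uniform variables $t_j\in[0,1]$ to the indices, let $T_n=\diag(t_j)$, and let $\Pi_n$ sort them. For $m\ge2$ and $g\in C[0,1]$, expand $Z_n=\Tr[(g(T_n)K_n)^m]$ as a sum over $m$-tuples of indices. For a tuple of distinct indices, the product of the values of $g$ has expectation $(\int g)^m$. The other tuples contribute $O(r(K_n))$ in total, by Proposition \ref{prop:inv}(i). Only pairs of tuples with a common index contribute to the variance, and the same bound applies to them. Hence
\[
\E Z_n=\Big(\int_0^1g\Big)^m\Tr K_n^m+O(r(K_n)),\qquad \E|Z_n-\E Z_n|^2=O(r(K_n)).
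\]
Taking logarithms of the determinants near $0$ shows that $\Tr K_n^m\to\Lambda_m(1)$ for a homogeneous triple associated with $\Delta$. Thus $Z_n\to\Lambda_m(g)$ in probability.

Every subsequence has a further subsequence along which this holds almost surely for all $m$ and all $g$ in a countable dense subset of $C[0,1]$. It then holds for all $g$, by the uniform Lipschitz bounds from the proof of Theorem \ref{thm:class}. Part (ii) of that theorem completes the proof.
\end{proof}

\begin{rem}
By \eqref{eq:inv}, the map $\Delta\mapsto\mu_\Delta$ is injective. In particular, $\mu_\Delta$ is the arcsine law on $[-b,b]$ if and only if $\Delta(\tau)=\cos b\tau$. For $\Delta(\tau)=e^{-\tau^2/2}$, the series in \eqref{eq:inv} is $\sqrt2\operatorname{erf}^{-1}(\sqrt{2/\pi}\,w)$, which gives $m_2=\frac12$ and $m_4=\frac7{24}$.
\end{rem}

\medskip
\noindent\textbf{The central limit theorem.}
We now consider convergence to the arcsine law for a fixed order of the indices.

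\begin{thm}\label{thm:clt}
Let $a_1,a_2,\dots$ be a standard sequence. In (i) and (ii), let $(K_n)$ be admissible with $\phi(Q(K_n)^2)\to v>0$.
\begin{enumerate}
\item[(i)] Suppose $(K_n)_{jl}=ix_jy_l$ for $j<l$, with real $x_j,y_l$ that may depend on $n$. Then $Q(K_n)$ converges to the arcsine law of variance $v$.
\item[(ii)] Suppose $\|K_n\|\to0$. Then $\limsup\phi(Q(K_n)^4)\le\frac32v^2$. Moreover, $Q(K_n)$ converges to the arcsine law of variance $v$ if and only if $\phi(Q(K_n)^4)\to\frac32v^2$.
\item[(iii)] For every $k\ge2$, some admissible sequence has a limit law whose moments agree with those of the arcsine law on $[-1,1]$ up to order $2k-1$, but not at order $2k$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We may take the $a_j$ to be Bernoulli, and then the supports are uniformly bounded by \eqref{eq:disc}. Squaring \eqref{eq:commrec} and summing gives
\[
F_0^2=z^2-2\sum_j\rho_j^2+\sum_j\rho_j^4G_j^2.
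\]
Since $\sum_j\rho_j^2\to v$ and $\rho_j\le r(K_n)\to0$, the right side tends to $z^2-2v$ for large $|z|$.

(ii) By Theorem \ref{thm:class}, it suffices to consider a subsequence converging to a triple $(T,K,\nu)$. We have $\Tr K^4=\lim\Tr K_n^4=0$, so $K=0$. The function $V(s)=\frac12\nu((s,1]^2)$ is continuous and non-increasing, with $V(0)=v$. It is the tail function of $\min(t,u)$ under $\frac12\nu$. Therefore
\begin{equation}\label{eq:pit}
\frac12\int_{(s,1]^2}f\big(V(\min(t,u))\big)\,d\nu(t,u)=\int_0^{V(s)}f(y)\,dy
\end{equation}
for continuous $f$. With $w=1/z$, equation \eqref{eq:fix} gives $g_z(s)=w+V(s)w^3+O(w^5)$. Substituting this back and using \eqref{eq:pit}, we find
\[
m_4=\frac{v^2}2+\frac12\int\big(V(t)+V(u)\big)\,d\nu=\frac32v^2-\frac12\int|V(t)-V(u)|\,d\nu.
\]
This proves the inequality. If equality holds, then $V(t)=V(u)$ for $\nu$-almost all $(t,u)$. For $g(s)=w(1-2V(s)w^2)^{-1/2}$, formula \eqref{eq:pit} then gives
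\[
L(g1_{(s,1]})=\int_0^{V(s)}\frac{w^2\,dy}{1-2yw^2}=-\frac12\log(1-2V(s)w^2).
\]
So $g$ solves \eqref{eq:fix}, and the limit is the arcsine law. The converse is immediate.

(iii) In the product formula for the cosine, write $\cos\tau=P(\tau)R(\tau)$ with
\[
P(\tau)=\prod_{p=1}^k\Big(1-\frac{4\tau^2}{(2p-1)^2\pi^2}\Big).
\]
The zeros of $P$ are real and simple. For small real $\epsilon\ne0$, the even polynomial $P+\epsilon\tau^{2k}$ therefore has only real zeros, and $\Delta=(P+\epsilon\tau^{2k})R$ belongs to $\mathcal{LP}$. By Proposition \ref{prop:hom} and Theorem \ref{thm:class}, $\mu_\Delta$ is a limit law. Since $\Delta(\tau)=\cos\tau+\epsilon\tau^{2k}+O(\tau^{2k+2})$,
\[
\Phi^{-1}(w)=\arcsin w-\frac{\epsilon w^{2k+1}}{2k+1}+O(w^{2k+3}).
\]
The claim follows from \eqref{eq:inv}.
\end{proof}

\begin{rem}
The order of the elements matters. The forms $(2n)^{-1/2}\sum_{j<n}(a_ja_{j+1}+a_{j+1}a_j)$ have a limit triple with $K=0$ and $\nu$ uniform on the diagonal. By the proof of (ii), they converge to the arcsine law on $[-1,1]$, whose fourth moment is $\frac38$. In random order the same matrices give $\Delta=e^{-\tau^2/2}$ and fourth moment $\frac7{24}$. Thus $\|K_n\|\to0$ is not sufficient for an arcsine limit. It is not necessary either: for the sum of all commutators, $\det(I-\tau K_n)\to\cos\tau$, so $\|K_n\|\to2/\pi$.
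\end{rem}

\section{Applications to Random Matrices}\label{sec:rm}

The applications in \cite{BT} use the off-diagonal blocks of a Wigner matrix, following \cite{Le,MT}. Nested blocks of this kind model a whole Bernoulli family. The use of blocks of very different sizes to obtain monotone independence is due to Lenczewski \cite{Le}. We include a short proof of the version needed here.

Let $W$ be an $N\times N$ real symmetric matrix whose entries above the diagonal are independent copies of a fixed centered sub-Gaussian variable of variance one. Let $1\le N_0<N_1<\dots<N_n=N$, and let $E_j$ be the projection onto the first $N_j$ coordinates. Put
\[
V_j=\frac{(E_j-E_{j-1})WE_{j-1}}{\sqrt{N_j-N_{j-1}}},\qquad A_j=V_j+V_j^*,\qquad \psi_N(B)=\frac1{N_0}\E\Tr(E_0B).
\]
For $n=1$, the matrix $A_1$ is, up to normalization, the matrix $T_{A_N}$ of \cite{BT}, and $\psi_N$ is the partial trace used there.

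\begin{prop}
Fix $n$, $N_0$ and an $n\times n$ coefficient matrix $K$, and let $\min_jN_j/N_{j-1}\to\infty$. Then $\sum_{j,l}K_{jl}A_jA_l$ converges in distribution with respect to $\psi_N$ to the law whose Cauchy transform $G_0$ is given by \eqref{eq:Ber}. In particular, the limit law of $\sum_{j<l}i(A_jA_l-A_lA_j)$ has reciprocal Cauchy transform
\[
f_{n-1}\circ\dots\circ f_1,\qquad f_r(z)=z-r/z.
\]
\end{prop}

\begin{proof}
By \cite[Theorem 4.6.1]{Ve}, for $M\ge m$ the singular values of an $M\times m$ matrix with such independent entries lie within $C(\sqrt m+u)$ of $\sqrt M$, with probability at least $1-2e^{-u^2}$. Let $U_j$ be an isometry from the range of $E_{j-1}$ into the range of $E_j-E_{j-1}$ such that $V_j=U_j|V_j|$, extended by zero. Then $\|V_j-U_j\|\to0$ in every $L^p$ with $p<\infty$. So we may replace $A_j$ by $B_j=U_j+U_j^*$.

Let $e$ be one of the first $N_0$ basis vectors. For $S=\{s_1<\dots<s_k\}\subset\{1,\dots,n\}$, put $e_S=U_{s_k}\cdots U_{s_1}e$, and set $\max\emptyset=0$. Vectors with different values of $\max S$ lie in orthogonal blocks, and the $U_j$ are isometric on their initial spaces. By induction, the $e_S$ are orthonormal. Moreover,
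\[
B_je_S=\begin{cases}e_{S\cup\{j\}}&\text{if }j>\max S,\\ e_{S\setminus\{j\}}&\text{if }j=\max S,\\ 0&\text{if }j<\max S.\end{cases}
\]
This is the tensor model for Bernoulli elements, with $e_S$ corresponding to the product of the coordinates indexed by $S$. Averaging over $e$ and applying Theorem \ref{thm:det} and Corollary \ref{cor:comm} completes the proof.
\end{proof}

\begin{rem}
Taking this limit first and then $n\to\infty$ realizes every law in Theorem \ref{thm:class} as an iterated limit of quadratic forms in the blocks of a Wigner matrix.
\end{rem}

\end{document}
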